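# Beyond Trace Ratio and Ratio Trace: The Analytic Criteria with No Spurious Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace ratio and the ratio trace both score a $d$-dimensional subspace by a function $J(W^TS_pW,\,W^TS_lW)$, and for both, every local maximizer is global. We determine all functions that have this property for all real positive definite $S_p,S_l$. We assume that $d\ge2$ and that $J$ is real-analytic and orthogonally invariant, with gradient positive definite in the first argument and negative definite in the second. The property holds exactly when each level set of $J$ is a union of sets of the form "the $i$-th eigenvalue of $W^T(S_p-\lambda_iS_l)W$ is $\tau_i$, for $i=1,\dots,d$", where $\lambda_i>0$ and the lines $a-\lambda_ib=\tau_i$ do not cross in the positive quadrant. Global optimality is then decided by $d$ symmetric eigenvalue problems. These criteria correspond one-to-one to the symmetric, monotone, analytic solutions of an explicit system of differential equations. They include an infinite-dimensional family solved by nonlinear eigenvalue problems.

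## 1. Introduction

Linear Discriminant Analysis and its graph-based relatives look for a projection $W$ that makes $W^TS_pW$ large and $W^TS_lW$ small. Wang et al. [10] compared two ways of merging these goals: the trace ratio $Tr(W^TS_pW)/Tr(W^TS_lW)$ and the ratio trace $Tr[(W^TS_lW)^{-1}W^TS_pW]$. They solved the first through eigenvectors of the difference $S_p-\lambda S_l$. The second is solved by generalized eigenvectors. Both problems are nonconvex, yet neither has a spurious (non-global) local maximizer; see [8][12] for the trace ratio.

In this work, we ask which other ways of merging the two goals are free of spurious local maximizers, and whether any of them owes this to something other than an eigenvalue problem. We consider all smoothly monotone, orthogonally invariant, analytic functions of the two projected matrices, as defined in Section 2. No algebraic form is prescribed.

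There are many such formulations, and one mechanism accounts for all of them. It is the trace difference of [10], with a separate parameter $\lambda_i$ for each projection direction. Optimal directions satisfy
$$(S_p-\lambda_iS_l)w_i=\tau_iw_i,\qquad i=1,\dots,d,$$
where $\tau_i$ is the $i$-th largest eigenvalue. For the trace ratio all $\lambda_i$ are equal, and for the ratio trace all $\tau_i$ vanish. Every criterion without this mechanism has a spurious local maximizer in ambient dimension at most $d+2$.

Section 2 defines the class of formulations, and Section 3 describes the mechanism and an optimality test. Section 4 proves the characterization. Section 5 constructs all the criteria from diagonal data and discusses related work. Section 6 gives examples, and Section 7 concludes.

## 2. Dimensionality Reduction Formulations

Fix $d\ge2$. A *pair* $T=(X,Y)$ consists of two real positive definite matrices, of size $d$ unless stated otherwise. A *criterion* is a real-analytic function $J$ on pairs such that $J(O^TXO,O^TYO)=J(X,Y)$ for orthogonal $O$, and
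$$G=\partial J/\partial X\succ0,\qquad H=-\partial J/\partial Y\succ0 .$$
Differentiating the invariance shows that $\Lambda=XG-YH$ is symmetric.

For a pair $(S_p,S_l)$ of size $m>d$, the objective is
$$F(W)=J(W^TS_pW,\,W^TS_lW),\qquad W^TW=I_d .$$
We regard $F$ as a function of the subspace spanned by $W$. The criterion is *benign* if, for all $m$ and all $(S_p,S_l)$, every local maximizer of $F$ is global. A constraint $W^TCW=I$ with $C\succ0$ reduces to this setting by whitening.

Let $Q=(0,\infty)^2$, with points $(a,b)$. A vector $x\neq0$ gives the point
$$T[x]=(x^TXx,\;x^TYx)/x^Tx\in Q .$$
For $p=(p_1,\dots,p_d)\in Q^d$ with $p_i=(a_i,b_i)$, let $\operatorname{diag}p=(\operatorname{diag}(a_i),\operatorname{diag}(b_i))$. The function $j(p)=J(\operatorname{diag}p)$ is analytic, is symmetric in the $p_i$, and satisfies $\partial_{a_i}j>0>\partial_{b_i}j$. Any function on $Q^d$ with these three properties is called a *profile*.

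## 3. Chains of Trace Differences

Write $\mu_i(M)$ for the $i$-th largest eigenvalue of a symmetric matrix $M$. A *line* is a set $\{a-\lambda b=\tau\}$ with slope $\lambda>0$. A point is *above* it if $a-\lambda b>\tau$. Within $Q$, a point above a line reaches it by increasing $b$, and a point below reaches it by increasing $a$.

A *chain* $\ell$ is a list of lines $\ell_i=\{a-\lambda_ib=\tau_i\}$, $i=1,\dots,d$, such that either $\ell_i=\ell_{i+1}$ or $\ell_i\cap Q$ lies above $\ell_{i+1}$. In the second case, every point of $Q$ on or above $\ell_i$ is above $\ell_{i+1}$. The chain *fits* $(X,Y)$ if
$$\mu_i(X-\lambda_iY)=\tau_i,\qquad i=1,\dots,d. \tag{1}$$
In particular, it fits $\operatorname{diag}p$ for every $p$ in its *box* $\prod_i(\ell_i\cap Q)$.

A *ruling* of $J$ at $T$ is a chain that fits $T$ and such that $J$ is constant on all the pairs it fits. The criterion is *ruled* if it has a ruling at every pair.

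For a profile $j$, put
$$\lambda_i(p)=-\partial_{b_i}j/\partial_{a_i}j,\qquad D_i=\lambda_i\,\partial_{a_i}+\partial_{b_i}.$$
The *tangent line* $\ell_i(p)$ passes through $p_i$ with slope $\lambda_i(p)$. The equations that govern the classification are
$$D_i\lambda_k=0\qquad\text{for all } i,k. \tag{2}$$

We will show that benign and ruled are equivalent, and that the following test is valid for every benign criterion.

> **Algorithm 1. Test for Global Optimality**
>
> 1. Compute $G,H,\Lambda$ at $(W^TS_pW,W^TS_lW)$.
> 2. Diagonalize $G^{-1/2}HG^{-1/2}$ and $G^{-1/2}\Lambda G^{-1/2}$ simultaneously. List the eigenvalue pairs $(\lambda_i,\tau_i)$ in decreasing lexicographic order.
> 3. Declare $W$ optimal if and only if
> $$\mu_i(S_p-\lambda_iS_l)=\tau_i,\qquad i=1,\dots,d. \tag{3}$$

**Remarks.** The trace ratio is ruled by parallel lines, with $\lambda_i=Tr\,X/Tr\,Y$ and $\sum_i\tau_i=0$. Condition (3) is then the fixed point condition of the iteration in [10]. The ratio trace is ruled by lines through the origin, whose slopes are the generalized eigenvalues.

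## 4. Proof of the Characterization

### 4.1. Proof that ruled criteria are benign

The first lemma adapts a standard argument from the minimax theory of nonlinear eigenvalue problems [2][7].

**Lemma-1.** *Let $\ell$ be a chain, $(A,B)$ a pair of any size, and $L_i=A-\lambda_iB-\tau_iI$.*

*(a) If $L_i\succeq0$ on a subspace $S$, then $L_{i+1}\succeq0$ on $S+\ker L_{i+1}$, and $L_{i+1}\succ0$ on $S$ when $\ell_{i+1}\ne\ell_i$. If $L_{i+1}\preceq0$ on $S$, then $L_i\preceq0$ on $S+\ker L_i$.*

*(b) For size $d$, the chain fits $(A,B)$ if and only if there is a basis with $L_iu_i=0$. In that case $L_i\succeq0$ on $\operatorname{span}(u_1,\dots,u_i)$, and $\ker L_i$ is spanned by the $u_k$ with $\ell_k=\ell_i$.*

**Proof.** The sign of $x^TL_ix$ tells on which side of $\ell_i$ the point $(A,B)[x]$ lies. Adding a kernel vector to $x$ does not change $x^TL_ix$. This proves (a).

Given the basis, induction with (a) gives $L_i\succeq0$ on $\operatorname{span}(u_1,\dots,u_i)$ and $L_i\preceq0$ on $\operatorname{span}(u_i,\dots,u_d)$. Hence $\mu_i(L_i)=0$.

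Conversely, if the chain fits, a line repeated $k$ times has a kernel of dimension at least $k$. By (a), its form is positive definite on the sum of the kernels of the higher lines. So the kernels of distinct lines are independent, and counting dimensions finishes the proof. ∎

**Lemma-2.** *Let a profile $j$ equal $c$ on the box of $\ell$ and $c'$ on the box of $\ell'$, and let $\ell'$ fit $T'=(X',Y')$. If $\mu_i(X'-\lambda_iY')\ge\tau_i$ for all $i$, then $c'\ge c$, strictly if one inequality is strict. The same holds with all inequalities reversed.*

**Proof.** The point $T'[x]$ is on or above $\ell_i$ for $x$ in some subspace of dimension $i$. It is on or below $\ell_i'$ for $x$ in some subspace of dimension $d-i+1$. Take $x\ne0$ in both and set $q_i=T'[x]$. Monotonicity gives $c\le j(q_1,\dots,q_d)\le c'$. A strict hypothesis lets us take $q_i$ strictly above $\ell_i$. The reversed case is symmetric. ∎

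**Lemma-3.** *Let $J$ be ruled, and let $\ell$ be a ruling at $(W^TS_pW,W^TS_lW)$. If (3) holds, $W$ is a global maximizer. Otherwise $W$ is not a local maximizer.*

**Proof.** Under (3), Cauchy interlacing gives $\mu_i(X'-\lambda_iY')\le\tau_i$ for every projected pair $(X',Y')$, and Lemma-2 applies.

Suppose (3) fails, and put $L_i=S_p-\lambda_iS_l-\tau_iI$. By interlacing, $\mu_i(L_i)>0$ for some $i$. Apply Lemma-1(b) to the projected pair and set $w_i=Wu_i$. There are two cases.

*Case 1: some $L_iw_i\ne0$.* Take the lowest line where this occurs. Let $r,\dots,s$ be its indices and $L$ its matrix. Choose the basis so that $Lw_r,\dots,Lw_k$ are independent and $Lw_{k+1}=\dots=Lw_s=0$. For $r\le i\le k$, replace $w_i$ by $w_i+tLw_i$. On the first $k$ vectors, the form $L$ has the matrix
$$\begin{pmatrix}P_1&O(t)\\O(t)&2tP_2+O(t^2)\end{pmatrix}.$$
Here $P_1\succ0$ by Lemma-1, and $P_2\succ0$ is the Gram matrix of $Lw_r,\dots,Lw_k$. The whole matrix is positive definite for small $t>0$.

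*Case 2: all $L_iw_i=0$.* Let $k$ be least with $\mu_k(L_k)>0$. It is the first index of its line, so $L_k\succ0$ on $\operatorname{span}(w_1,\dots,w_{k-1})$. By counting dimensions, some $y$ is $L_k$-orthogonal to this span and has $y^TL_ky>0$. Replace $w_k$ by $w_k+ty$.

In both cases $L_k\succ0$ on the span of the first $k$ new vectors. Moreover, $L_i\succeq0$ on the span of the first $i$ new vectors, for every $i$. For $i<k$ this is immediate, and for $i>k$ it follows from Lemma-1(a), because $L_iw_i=0$. By Courant–Fischer and Lemma-2, the new subspace has a strictly larger value for all small $t>0$. ∎

### 4.2. Proof that benign criteria are ruled

In this subsection, $J$ is a criterion with no spurious local maximizer for $m\in\{d+1,d+2\}$, and $j$ is its profile.

For $q=(a,b)$, write $T\oplus q=(X\oplus a,Y\oplus b)$ and
$$N_T(q)=aG-bH-\Lambda .$$
The *heights* of $T$ are the eigenvalues $h_1(b)\ge\dots\ge h_d(b)$ of $G^{-1/2}(\Lambda+bH)G^{-1/2}$. Thus $N_T(q)\prec0$ exactly when $a<h_d(b)$, and $h_d$ is concave. At a block diagonal pair, $G,H,\Lambda$ are block diagonal, by invariance under sign changes. At $\operatorname{diag}p$, the heights are those of the tangent lines $\ell_i(p)$.

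**Lemma-4.** *(a) Let $W$ be a local maximizer for data $(A,B)$ of size at least $d$, with projected pair $T$. If $N_T(q)\prec0$, then $W$ remains a local maximizer for $(A,B)\oplus q$. If $N_T(q)$ has a positive eigenvalue, it does not.*

*(b) For $m\in\{d+1,d+2\}$, every nonempty set $\{F>c\}$ is connected.*

**Proof.** (a) Nearby subspaces have bases $\binom{W'}{z^T}(I+zz^T)^{-1/2}$, with $W'$ near $W$ and $z$ small. If $T'$ is the projected pair of $W'$, their value is $F(W')+z^TN_{T'}(q)z+O(\|z\|^4)$.

(b) Otherwise there are two disjoint compact sets, on each of which the maximum of $F$ exceeds its boundary values. This persists for nearby $S_p$. Each set then contains a local, hence global, maximizer.

The optimal value is locally Lipschitz in $S_p$, so it is differentiable at some nearby $S_p$. There its gradient equals $WGW^T$ for every maximizer $W$. This matrix determines the span of $W$, so the maximizer is unique, a contradiction. ∎

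**Lemma-5.** *There is $p^0\in Q^d$, with all $b_i^0=1$ and $a_1^0>\dots>a_d^0$, such that $h_d''(1)=0$ for every pair near $\operatorname{diag}p^0$. Moreover, $D_i\lambda_i=0$ on $Q^d$.*

**Proof.** Let $p_i^0=(1+\varepsilon(d-i),1)$. Describe a hyperplane of $\mathbb R^{d+1}$ by its unit normal $\pm n$, and put $\Pi_0=\{n_d=0\}$ and $\Pi_1=\{n_{d+1}=0\}$. For the data $\operatorname{diag}p^0\oplus p_d^0$ we have, in the $C^2$ norm,
$$F(n)=\text{const}-\varepsilon\gamma\sum_{i<d}(d-i)n_i^2+O(\varepsilon^2),$$
where $G=\gamma I$ at $(I,I)$. Fix $\varepsilon>0$ so small that $F$ has a unique, nondegenerate maximizer on each of $\Pi_0$ and $\Pi_1$. By sign symmetry these are $e_{d+1}$ and $e_d$.

Uniqueness persists for all nearby data $T\oplus q$. The reflection $n_{d+1}\mapsto-n_{d+1}$ still preserves $F$, so the maximizer on $\Pi_0$ is still $e_{d+1}$, with value $J(T)$. The heights of $T$ are simple for $b$ near 1.

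*Claim: if $q=(h_d(b),b)$ with $b$ near 1, then $\max F=J(T)$, and this maximum is attained on $\Pi_1$.*

If $q$ is lowered slightly, then $e_{d+1}$ is a local, hence global, maximizer by Lemma-4(a). If $q$ is raised slightly, then $\max F>J(T)=\max_{\Pi_0}F$. In that case the maximum is attained on $\Pi_1$. Otherwise some nonempty superlevel set would avoid $\Pi_0\cup\Pi_1$. It would meet both regions $n_dn_{d+1}>0$ and $n_dn_{d+1}<0$, which the reflection exchanges, contradicting Lemma-4(b). Taking limits from both sides proves the claim.

The maximizer on $\Pi_1$ has a projected pair $T'\oplus q$ near $\operatorname{diag}p^0$, where $T'$ is a compression of $T$ to dimension $d-1$. So
$$J(T'\oplus q)=J(T). \tag{4}$$
If $T=\operatorname{diag}p$, sign symmetry forces $T'=\operatorname{diag}(p_1,\dots,p_{d-1})$. Then (4) says that $j$ is constant as $p_d$ moves along its tangent line. Hence $D_d\lambda_d=0$ near $p^0$. Analyticity and symmetry give $D_i\lambda_i=0$ everywhere.

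For general $T$, take $q=(h_d(1),1)$. For $q'$ on or below the graph of $h_d$, the optimum for $T\oplus q'$ is $J(T)$, so $J(T'\oplus q')\le J(T)$. By (4), the level curve of $q'\mapsto J(T'\oplus q')$ at $q$ is tangent to that graph.

Now consider the block diagonal matrix $N_{T'\oplus q}(q')$. Its last entry is negative when $q'$ is below this tangent. Its first block is negative definite for $q'$ near $p_d^0$, by continuity from $\operatorname{diag}p^0$. If $h_d''(1)<0$, we can choose such a $q'$ below the tangent and above the graph. By Lemma-4(a), $T'\oplus q$ then gives a local maximizer for $T\oplus q\oplus q'$, with value $J(T)$. But the optimum for $T\oplus q'$ already exceeds $J(T)$, a contradiction. ∎

**Lemma-6.** *The profile $j$ satisfies (2).*

**Proof.** By Lemma-5, symmetry and analyticity, it suffices to prove $D_1\lambda_2=0$ on an open set.

Fix $p_3,\dots,p_d$ near $(2,1)$ and $o$ near $(1,1)$. For $p,q\in Q$, put $f(p,q)=j(p,q,p_3,\dots,p_d)$, and let $c=f(o,o)$. Let $p$ range over a small disc $U$ about $(1,1)$, which can be taken independent of these choices. By Lemma-5 and monotonicity, $\{q:f(p,q)=c\}$ is the part in $Q$ of a line
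$$\Gamma(p)=\{a-\alpha(p)b=\beta(p)\},$$
with $\alpha,\beta$ analytic.

Points $p,q$ near $o$ and below $\Gamma(o)$ are below all the tangent lines at $(o,o,p_3,\dots,p_d)$. Append both to this diagonal pair and apply Lemma-4(a) twice. This gives $f(p,q)\le c$, and by continuity the same holds for $p,q\in\Gamma(o)$ near $o$.

For such $p$, the line $\Gamma(p)$ passes through $o$, by symmetry of $f$. If it differed from $\Gamma(o)$, some $q\in\Gamma(o)$ near $o$ would lie above it, giving $f(p,q)>c$. So $\Gamma$ is constant along $\Gamma(o)$ near $o$, and the Jacobian of $(\alpha,\beta)$ vanishes at $o$.

We show that the Jacobian vanishes throughout $U$. For $t$ near 1, the level curves of $\varphi=\beta+t\alpha$ have the form $\{p:f(p,q)=c\}$, so they are straight:
$$\varphi_{aa}\varphi_b^2-2\varphi_{ab}\varphi_a\varphi_b+\varphi_{bb}\varphi_a^2=0 .$$
The left side is a cubic form in $\varphi$, so it vanishes for all linear combinations of $\alpha$ and $\beta$. Near a point with nonzero Jacobian, the inverse of $(\alpha,\beta)$ would therefore map segments to segments. A diffeomorphism defined on a plane disc with this property is projective, by the local fundamental theorem of projective geometry [9]. By analyticity, $(\alpha,\beta)$ would be projective on $U$, with nonzero Jacobian at $o$, a contradiction.

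Now let $q=(a,t)\in\Gamma(p)$ be near $o$. The differential of $\beta+t\alpha$ at $p$ is nonzero by monotonicity, and it annihilates the direction of $\Gamma(q)$. Since the Jacobian vanishes, $d\alpha$ annihilates this direction too. This is $D_1\lambda_2=0$ at $(p,q,p_3,\dots,p_d)$. Varying $o$ and $p_3,\dots,p_d$ covers an open set. ∎

**Lemma-7.** *For any profile satisfying (2), the tangent lines at any $p$ can be ordered into a chain. The profile and its tangent lines are constant on the box of this chain.*

**Proof.** The flow of $D_i$ preserves $j$ and all the $\lambda_k$. So it moves $p_i$ through all of $\ell_i\cap Q$ without changing any tangent line. If $\ell_i$ and $\ell_k$ meet in $Q$, move $p_i$ and $p_k$ to the common point. Symmetry gives $\lambda_i=\lambda_k$, so the lines coincide. Lines that do not meet in $Q$ are ordered by height. ∎

We call these the *chains of $j$*.

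**Lemma-8.** *At every pair $T$, the two matrices in Step 2 of Algorithm 1 commute. Their eigenvalue pairs give a chain of $j$ that fits $T$, and $j=J(T)$ on its box.*

**Proof.** We first extend Lemma-5 to all the heights. Let $\Delta(p)$ be the product, over $k<d$, of the differences in height between $\ell_d(p)$ and $\ell_k(p)$ at $b=1$. Where $\Delta(p)\ne0$, the height of $\ell_d(p)$ continues to an analytic simple eigenvalue $\eta(T,b)$ near $(\operatorname{diag}p,1)$.

Differentiate the characteristic polynomial implicitly. Each Taylor coefficient of $T\mapsto\partial_b^2\eta(T,1)$ at $\operatorname{diag}p$ is an analytic function on $Q^d$ divided by a power of $\Delta$. These coefficients vanish for $p$ near $p^0$, hence wherever $\Delta\neq0$. Applying this at the permutations of $p^0$ gives $h_i''(1)=0$ for all $i$ and all $T$ near $\operatorname{diag}p^0$.

Let $P=G^{-1/2}(\Lambda+H)G^{-1/2}$, with orthonormal eigenvectors $v_i$, and let $R=G^{-1/2}HG^{-1/2}$. At $b=1$, the second-order perturbation formula reads $h_i''=2\sum_{k\ne i}(v_i^TRv_k)^2/(h_i-h_k)$. Therefore
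$$0=\sum_ih_ih_i''=2\sum_{i<k}(v_i^TRv_k)^2 .$$
So $Rv_i=\lambda_iv_i$ for some $\lambda_i>0$. With $u_i=G^{1/2}v_i$ and $\tau_i=h_i(1)-\lambda_i$,
$$G=\sum u_iu_i^T,\qquad H=\sum\lambda_iu_iu_i^T,\qquad\Lambda=\sum\tau_iu_iu_i^T. \tag{5}$$
The $u_i$ form a basis, so $\Lambda=XG-YH$ gives
$$(X-\lambda_iY)u_i=\tau_iu_i. \tag{6}$$

Define $\pi(T)=(T[u_1],\dots,T[u_d])$, with components $(a_i,b_i)$. By (6), the variation of $u_i$ contributes nothing to $da_i-\lambda_i\,db_i$. Hence
$$dJ=\sum_iu_i^T(dX-\lambda_i\,dY)u_i=\sum_i\|u_i\|^2(da_i-\lambda_i\,db_i).$$
Since $\pi(\operatorname{diag}p)=p$, the map $\pi$ is a submersion near $\operatorname{diag}p^0$. The formula shows that $J$ is locally constant on its fibers. So near $\operatorname{diag}p^0$,
$$J(T)=j(\pi(T)),\qquad\lambda_i=\lambda_i(\pi(T)). \tag{7}$$

Now join $\operatorname{diag}p^0$ to an arbitrary pair by a segment. By Rellich's theorem [5, Ch. II], a symmetric matrix depending analytically on one real parameter has an analytic orthonormal eigenbasis. Apply this to $P$, put $\lambda_i=v_i^TRv_i$ and $\tau_i=v_i^TPv_i-\lambda_i$, and define $u_i$ and $\pi$ as before. The identities (5)–(7) continue analytically along the whole segment.

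By (6) and (7), the lines $(\lambda_i,\tau_i)$ are the tangent lines at $\pi(T)$. They form a chain by Lemma-7, and comparing them at large $b$ shows that the order is lexicographic. The chain fits $T$ by (6) and Lemma-1(b). ∎

The lemmas combine into the main result.

**Theorem-1.** *For a criterion $J$, the following are equivalent:*

1. *$J$ is benign.*
2. *$J$ has no spurious local maximizer for $m\in\{d+1,d+2\}$.*
3. *$J$ is ruled.*

*When they hold, Algorithm 1 decides global optimality.*

**Proof.** Clearly 1 implies 2. Assume 2, and let $\ell$ be the chain that Lemma-8 assigns to $T$. If $\ell$ also fits $T'$, apply Lemma-2 in both directions, with $\ell'$ the chain assigned to $T'$. This gives $J(T')=J(T)$, so $\ell$ is a ruling. Lemma-3 shows that 3 implies 1 and justifies the test. ∎

## 5. Extension and Discussion

### 5.1. Extension from Diagonal Pairs

Equations (2) involve only commuting matrices. We now show that there is no further obstruction.

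**Theorem-2.** *The map $J\mapsto j$ is a bijection from benign criteria onto profiles satisfying (2). The inverse sets $J(T)$ equal to the value of $j$ on any chain of $j$ that fits $T$.*

**Proof.** By Lemma-2, this value does not depend on the chain chosen. Lemmas 6 and 8 then show that the map is well defined and injective. Let $j$ be any profile satisfying (2).

*Step 1: a fitting chain exists.* Let $Z\subset Q$ be the convex hull of the points $T[x]$. To $p\in Z^d$ assign the set
$$\prod_i\{(a,b)\in Z:\ a-\lambda_i(p)b=\mu_i(X-\lambda_i(p)Y)\}.$$
This point-to-set map has nonempty convex values and a closed graph. By Kakutani's theorem [4] it has a fixed point, and the tangent lines there satisfy (1).

These lines are in the correct order. If $\ell_k$ were above $\ell_i$ with $k>i$, Lemma-1(a) would give $\mu_k(X-\lambda_iY)>\tau_i=\mu_i(X-\lambda_iY)$, which is impossible.

So the formula defines an orthogonally invariant, ruled function $J$ that extends $j$. It remains to prove analyticity and $G,H\succ0$ at each pair $T_0$, including pairs where lines coincide.

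*Step 2: coordinates on chains.* Take a chain of $j$ fitting $T_0$. Choose $b_0$ so large that each $\ell_i$ contains a point $(s_i^0,b_0)\in Q$. For $s$ near $s^0$, let $\lambda_i(s)$ be the slopes of the tangent lines at $((s_i,b_0))_i$. Partition the indices into groups $g$ of equal lines, with common height $s_g^0$ and slope $\lambda_g$. Let $\xi(s)\in\mathbb R^d$ list the power sums $\sum_{i\in g}(s_i-s_g^0)^k$ for $1\le k\le|g|$.

Symmetric analytic germs are analytic functions of the power sums. Hence
$$j\big(((s_i,b_0))_i\big)=\psi(\xi(s)),\qquad\lambda_i(s)=\varphi_g(s_i,\xi(s))\quad(i\in g),$$
with $\psi$ and $\varphi_g$ analytic. If $|g|=1$, we take $\varphi_g(z,\xi)$ independent of $z$. Put
$$\omega_g(b)=1+\partial_z\varphi_g(s_g^0,0)\,(b-b_0).$$

We claim that $\omega_g>0$ along $\ell_g\cap Q$. For a point of the box with coordinates $b_i$, consider the map $s\mapsto a(s)$ given by
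$$a_i(s)=s_i+\lambda_i(s)(b_i-b_0). \tag{8}$$
By Lemma-7, its inverse is $s_i=a_i-\lambda_i(p)(b_i-b_0)$, so it is a local diffeomorphism. If $|g|\ge2$, take $b_i=b$ on $g$. For distinct $i,k\in g$, the derivative of (8) at $s^0$ multiplies $e_i-e_k$ by $\omega_g(b)$. So $\omega_g$ never vanishes, and $\omega_g(b_0)=1$ proves the claim.

*Step 3: an analytic equation for the chain.* Define
$$M_g(z;T,\xi)=X-\varphi_g(z,\xi)(Y-b_0I)-zI .$$
By Lemma-1(b), the kernels $K_g$ of $M_g(s_g^0;T_0,0)$ have dimensions $|g|$ and together span $\mathbb R^d$. Let $b_i$, $i\in g$, be the eigenvalues of $Y_0$ compressed to $K_g$. They are second coordinates of points of $\ell_g\cap Q$. The compression $\Omega_g$ of $-\partial_zM_g$ to $K_g$ has eigenvalues $\omega_g(b_i)$, so $\Omega_g\succ0$.

For $(T,\xi)$ within distance $\delta$ of $(T_0,0)$, the Schur complement of $M_g$ on $K_g$ is
$$-(z-s_g^0)\,\Omega_g+E_g+O\big((|z-s_g^0|+\delta)^2\big).$$
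Here $E_g$ is the compression to $K_g$ of
$$(X-X_0)-\lambda_g(Y-Y_0)-(\partial_\xi\varphi_g\cdot\xi)(Y_0-b_0I).$$
So $\det M_g$ has exactly $|g|$ zeros near $s_g^0$. They move by $O(\delta)$, and their sum moves by $Tr(\Omega_g^{-1}E_g)+O(\delta^2)$. For real data they are real, because the Schur complement decreases strictly in $z$ from positive to negative definite. In decreasing order, they solve $\mu_i(M_g)=0$ for $i\in g$.

Let $\Xi(T,\xi)$ list the power sums of these zeros, centered as in Step 2. It is analytic by the argument principle. If $\Xi(T,\xi)=\xi$, the zeros are the heights $s_i$ of a chain of $j$ that fits $T$, and so $J(T)=\psi(\xi)$.

*Step 4: solving the equation.* Let $V\subset\mathbb R^d$ be the coordinate subspace of the first power sums. At $(T_0,0)$, the derivative of $\Xi$ takes values in $V$, and $\partial_\xi\Xi$ depends on $T_0$ only through the chain and the $b_i$. It is therefore the same at the diagonal pair $T_1$ given by the point of the box with these $b_i$.

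Along the diagonal pairs (8), the vector $\xi(s)$ solves $\Xi=\xi$. Differentiation at $T_1$ gives
$$(I-\partial_\xi\Xi)\,d\xi=\partial_a\Xi\,da .$$
The right side ranges over all of $V$. Thus $I-\partial_\xi\Xi$ has $V$ in its range and is the identity modulo $V$, so it is invertible. By the implicit function theorem, $J$ is analytic near $T_0$, and
$$dJ=\sum_gc_g\,Tr\big(\Omega_g^{-1}(dX-\lambda_g\,dY)|_{K_g}\big).$$
The constants $c_g$ are the same at $T_0$ and $T_1$. At $T_1$ we have $c_g/\omega_g(b_i)=\partial_{a_i}j>0$. Since the $K_g$ span $\mathbb R^d$, it follows that $G,H\succ0$. So $J$ is a ruled criterion, and it is benign by Theorem-1. ∎

### 5.2. Discussion

**The two classical formulations.** Among benign criteria, these two are singled out by their independence of the overall unit of measurement.

**Corollary-1.** *A benign criterion with $J(tX,tY)=J(X,Y)$ for all $t>0$ is an increasing function of the trace ratio, or an increasing symmetric function of the generalized eigenvalues of $(X,Y)$.*

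**Proof.** At $p_1=\dots=p_d=(\lambda,1)$, all tangent lines equal $\{a=\lambda b\}$. The tangent lines at nearby points of the same level form a $(d-1)$-dimensional manifold, parametrized by the heights $\lambda_i+\tau_i$. By permutation symmetry, its tangent space in the coordinates $((\lambda_i),(\tau_i))$ is
$$\{(\kappa\sigma,(1-\kappa)\sigma):\textstyle\sum_i\sigma_i=0\}$$
for some real $\kappa$. Scale invariance makes the manifold locally invariant under $\tau\mapsto t\tau$. So $\kappa\in\{0,1\}$, and by continuity $\kappa$ does not depend on $\lambda$.

If $\kappa=1$, the slopes determine $\tau$, so $\tau=0$. If $\kappa=0$, the manifold is a graph over a hypersurface in $\tau$-space. Letting $t\to0$ shows that all $\lambda_i=\lambda$ and $\sum_i\tau_i=0$, so $j$ is a function of $\sum a_i/\sum b_i$. In each case the identity holds on an open set, hence on $Q^d$. Theorem-2 then determines $J$. ∎

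**Relationship with earlier work.** The trace difference iteration appears in [10] and is analyzed as Newton's method in [6]. Shen, Diepold and Hüper [8] proved that the trace ratio has no spurious local maximizer, and a shorter proof is given in [12]. Beck and Sharon [1] extended the equivalence of two classical discriminant formulations to a class of spectral objectives. Hauser et al. [3] proved the absence of spurious optima for a determinant criterion in one matrix. These works analyze prescribed objectives. We know of no earlier converse of the kind given by Theorems 1 and 2.

**Scope.** Lemmas 1–3 use monotonicity but no smoothness. The converse uses analyticity, and we do not know whether it holds for merely smooth criteria. The results concern real positive definite data, and they do not compare classification accuracy.

## 6. Examples

### 6.1. Criteria Solved by Nonlinear Eigenvalue Problems

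Let $\tau$ be analytic on $(0,\infty)$, with $\tau'\ge0$ and $\tau(0^+)\le0$. For a pair of any size, let $\rho_i$ be the unique $\lambda>0$ with $\mu_i(X-\lambda Y)=\tau(\lambda)$. These are minimax eigenvalues in the sense of [2][7]. Let $\Phi$ be symmetric and analytic on $(0,\infty)^d$, with positive partial derivatives, and put
$$J=\Phi(\rho_1,\dots,\rho_d).$$
In the profile of $J$, the slope $\lambda_i$ depends only on $p_i$ and is constant along the line $a-\lambda_ib=\tau(\lambda_i)$. So (2) holds, and $J$ is a benign criterion by Theorem-2. By Lemma-1 and (3), a maximizer is spanned by solutions of
$$(S_p-\rho_iS_l)w_i=\tau(\rho_i)w_i,\qquad i=1,\dots,d,$$
where the $\rho_i$ are those of $(S_p,S_l)$.

Take $\Phi$ to be the sum. Then $\tau=0$ gives the ratio trace, and $\tau=\gamma\lambda$ gives its regularization $Tr[(Y+\gamma I)^{-1}X]$. The choice $\tau=\lambda^2$ gives
$$J(X,Y)=\frac12\left\|\begin{pmatrix}0&X^{1/2}\\X^{1/2}&-Y\end{pmatrix}\right\|_*-\frac12\,Tr\,Y, \tag{9}$$
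where $\|\cdot\|_*$ is the nuclear norm. Indeed, the $\rho_i$ are the positive eigenvalues of this block matrix.

For the trace ratio and the regularized ratio trace, the lines occurring on one level set are all parallel or all concurrent. For (9), infinitely many lines occur on each level set, no two of them parallel and no three concurrent.

### 6.2. Criteria with Spurious Local Maximizers

The criterion $Tr\,X/(Tr\,Y)^\theta$, with $0<\theta<1$, belongs to the family studied in [11]. Here $\lambda_k=\theta\sum a_i/\sum b_i$, and
$$D_1\lambda_1=(\theta-1)\lambda_1\Big/\sum_i b_i\neq0 .$$
So it is not benign. By Corollary-1, neither is any combination of the trace ratio and the ratio trace with two positive weights. By Theorem-1, each of these has a spurious local maximizer for some data with $m\le d+2$.

## 7. Conclusion

We have classified the analytic, orthogonally invariant criteria with definite gradients that have no spurious local maximizers on positive definite data, for $d\ge2$. They are the criteria ruled by chains of lines, and they are parametrized by the profiles that solve (2). The class is much larger than the trace ratio and the ratio trace. Nevertheless, for each of its members, optimality is decided by one eigenvalue from each of $d$ matrices $S_p-\lambda_iS_l$.
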